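# A short convergence proof for the subgradient extragradient method on Hadamard manifolds with feasible iterates or convex half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ali-Akbari's convergence theorem for the subgradient extragradient method with pseudomonotone, Lipschitz-type bifunctions on Hadamard manifolds. It rests on a two-sided bound for the optimal value of the second subproblem. As the original argument tacitly does, we assume that a solution exists and that the half-spaces contain the feasible set. The proof applies when the iterates are feasible, as the original algorithm stipulates. It also applies to infeasible iterates when the half-spaces are convex and the Lipschitz-type condition holds on the whole manifold. Examples show that the theorem is false if these provisos are dropped.

*Keywords:* Equilibrium problem, Hadamard manifold, Subgradient extragradient algorithm, Fejér convergence.
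*2020 MSC:* Primary 90C33; Secondary 49M37.

## 1. Introduction

Equilibrium problems give a common form to convex minimization, variational inequalities and Nash games. Many methods for them descend from the extragradient method of Korpelevich [12], which Tran, Muu and Nguyen [16] adapted to bifunctions. Censor, Gibali and Reich [5] observed that the second projection may be taken onto a half-space, and Hieu [10] carried this idea over to equilibrium problems in Hilbert spaces.

Extragradient methods were studied on Hadamard manifolds in [8, 9] and on Hadamard spaces in [11, 15]. Ali-Akbari [1] formulated the half-space version on Hadamard manifolds. The main result of that paper, Theorem 3.8, asserts that the iterates are Fejér convergent to the solution set and converge to a solution.

We prove this theorem by estimating one number, the optimal value of the second subproblem. The definition of the half-space bounds it from below, and convexity along a geodesic bounds it from above. Both conclusions follow at once. The proof in [1] uses an optimality theorem with normal cones, a subdifferential sum rule, the gradient of the squared distance and the continuity of the inverse exponential map. It also derives its main estimate a second time to treat limit points. None of these steps is needed here.

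The ingredients are known. The upper bound is the usual inequality for a proximal step in nonpositive curvature [2, 3], and metric treatments of extragradient schemes appear in [11, 15]. Together, the two bounds give the standard extragradient estimate. Fan, Tan and Li [9, inequality (10)] use that estimate both for Fejér convergence and for limit points, as we do. They minimize over the feasible set in both steps and use the subdifferential characterization of each minimizer. Our contribution is the direct derivation for the half-space method, together with examples that delimit the theorem.

The statement in [1] needs some care. Its proof uses, without saying so, that a solution exists and that the half-spaces contain the feasible set. Its algorithm declares the iterates to be feasible, although the second step does not guarantee this. Under these conventions we prove the whole theorem on every Hadamard manifold, with the same conditions on the bifunction and the same step sizes. The same proof allows infeasible iterates if the half-spaces are convex and the Lipschitz-type condition is global. Without such provisos the theorem is false.

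Section 2 records the geometric facts that we need, and Section 3 contains the algorithm and the proof. Section 4 gives the counterexamples, on which the proof does not depend.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional *Hadamard manifold*, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. Each map $\exp_y:T_yM\to M$ is a diffeomorphism, any two points are joined by a unique geodesic, and bounded sequences have convergent subsequences. These facts and the following two comparison inequalities are textbook material [3, 4, 14].

**Proposition 2.1.** *For all $x,y,z\in M$,*

$$d^2(x,y)+d^2(y,z)-d^2(x,z)\le 2\langle \exp_y^{-1}x,\exp_y^{-1}z\rangle. \tag{2.1}$$

*For every $x\in M$, every geodesic $\gamma:[0,1]\to M$ and every $t\in[0,1]$,*

$$d^2(x,\gamma(t))\le(1-t)\,d^2(x,\gamma(0))+t\,d^2(x,\gamma(1))-t(1-t)\,d^2(\gamma(0),\gamma(1)). \tag{2.2}$$

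A set is *convex* if it contains the geodesic segment between any two of its points. A function $g:M\to\mathbb R$ is *convex* if it is convex along every geodesic. A vector $v\in T_yM$ is a *subgradient* of $g$ at $y$ if

$$\langle v,\exp_y^{-1}z\rangle\le g(z)-g(y)\qquad\text{for all }z\in M.$$

For a bifunction $f$, we write $\partial_2f(x,y)$ for the set of subgradients of $f(x,\cdot)$ at $y$.

## 3. Subgradient extragradient algorithm

Let $K\subseteq M$ be nonempty, closed and convex, and let $f:M\times M\to\mathbb R$. The solution set of the *equilibrium problem* is

$$EP(f,K)=\{p\in K:\ f(p,q)\ge0\ \text{ for all }q\in K\}.$$

We impose the conditions of [1]:

- **(C1)** $f(x,x)=0$ for all $x\in M$, and $f$ is *pseudomonotone* on $K$: if $x,y\in K$ and $f(x,y)\ge0$, then $f(y,x)\le0$.
- **(C2)** $f(\cdot,y)$ is upper semicontinuous for each $y$.
- **(C3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x$.
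- **(C4)** $f$ is of *Lipschitz type* on $K$: there are $\alpha_1,\alpha_2>0$ such that, for all $x,y,z\in K$,
$$f(x,z)-f(x,y)\le f(y,z)+\alpha_1d^2(x,y)+\alpha_2d^2(y,z).$$

**Algorithm 3.1** ([1]). Fix $x_0\in K$ and $0<\lambda<\min\{\frac1{2\alpha_1},\frac1{2\alpha_2}\}$. For $n=0,1,\dots$, perform two steps.

*Step 1.* Let
$$y_n=\operatorname{argmin}\{\lambda f(x_n,m)+\tfrac12d^2(x_n,m):\ m\in K\}.$$

*Step 2.* Take $v_n\in\partial_2f(x_n,y_n)$, form the half-space
$$T_n=\{m\in M:\ \langle\exp_{y_n}^{-1}x_n-\lambda v_n,\ \exp_{y_n}^{-1}m\rangle\le0\},$$
and let
$$x_{n+1}\in\operatorname{argmin}\{\lambda f(y_n,m)+\tfrac12d^2(x_n,m):\ m\in T_n\}.$$

Convergence is claimed in [1] on the proviso that the algorithm is well defined. We make the proviso explicit:

- **(W1)** Each $v_n$ is chosen so that $K\subseteq T_n$.
- **(W2)** Either **(a)** every $x_n$ lies in $K$, or **(b)** every $T_n$ is convex and the inequality in (C4) holds for all $x,y,z\in M$.

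**Remark 3.2.** Condition (W1) is the customary rule for choosing $v_n$: it says that $v_n$ satisfies the first-order optimality condition of Step 1. It is automatic when $f(x_n,\cdot)$ is differentiable. The proof in [1] relies on it in passing from (3.8) to (3.9) and in Lemma 3.6(2).

Alternative (W2)(a) is part of the statement of [1, Algorithm 3.2]. Alternative (b) lets the iterates leave $K$. Its convexity requirement is automatic in dimension two and in constant curvature [13, Propositions 30 and 31].

**Remark 3.3.** The algorithm in [1] stops when $x_n=y_n$. In that case $f(x_n,m)\ge\langle v_n,\exp_{x_n}^{-1}m\rangle\ge0$ for all $m\in T_n\supseteq K$. Thus $x_n$ is a solution and $x_{n+1}=x_n$, so omitting the stopping test only continues the sequences as constants.

**Definition 3.4.** A sequence $\{x_n\}$ is *Fejér convergent* to a nonempty set $S$ if $d(x_{n+1},p)\le d(x_n,p)$ for all $p\in S$ and all $n$.

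Put

$$\varepsilon=1-2\lambda\max\{\alpha_1,\alpha_2\}>0,\qquad \delta_n=d^2(x_n,y_n)+d^2(y_n,x_{n+1}),$$

and let $\Phi_n(m)=2\lambda f(y_n,m)+d^2(x_n,m)$, which is twice the objective of Step 2.

**Lemma 3.5.** *Under (C3), (C4), (W1) and (W2), for every $n$ and every $q\in K$,*

$$\varepsilon\delta_n\ \le\ \Phi_n(x_{n+1})\ \le\ \Phi_n(q)-d^2(x_{n+1},q). \tag{3.1}$$

**Proof.** Write $x,y,z$ for $x_n,y_n,x_{n+1}$. The left inequality is a rearrangement of

$$\begin{aligned}
\delta_n-d^2(x,z)&\le 2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle &&\text{by (2.1)}\\
&\le 2\lambda\langle v_n,\exp_y^{-1}z\rangle &&\text{since }z\in T_n\\
&\le 2\lambda\,[f(x,z)-f(x,y)] &&\text{since }v_n\in\partial_2f(x,y)\\
&\le 2\lambda f(y,z)+(1-\varepsilon)\delta_n &&\text{by (C4) and (W2).}
\end{aligned}$$

The geodesic $\gamma:[0,1]\to M$ from $z$ to $q$ lies in $T_n$. Indeed, its endpoints lie in the convex set $K\subseteq T_n$ in case (a), and in the convex set $T_n$ in case (b). By the minimality of $z$, (C3) and (2.2),

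$$\Phi_n(z)\le\Phi_n(\gamma(t))\le(1-t)\Phi_n(z)+t\,\Phi_n(q)-t(1-t)\,d^2(z,q).$$

Subtracting $(1-t)\Phi_n(z)$, dividing by $t$ and letting $t\downarrow0$ gives the right inequality. □

**Theorem 3.6.** *Let $K$ be a nonempty closed convex subset of a Hadamard manifold $M$, let $f$ satisfy (C1)–(C4), and suppose that $EP(f,K)\ne\emptyset$. Let $\{x_n\}$ and $\{y_n\}$ be generated by Algorithm 3.1 with $0<\lambda<\min\{\frac1{2\alpha_1},\frac1{2\alpha_2}\}$, subject to (W1) and (W2). Then:*

1. *$\{x_n\}$ is Fejér convergent to $EP(f,K)$, and $\{x_n\}$ and $\{y_n\}$ are bounded.*
2. *Every limit point of $\{x_n\}$ lies in $EP(f,K)$, and $\{x_n\}$ converges to a point of $EP(f,K)$.*

**Proof.** 1) Let $p\in EP(f,K)$. Since $y_n\in K$, pseudomonotonicity gives $f(y_n,p)\le0$. Hence (3.1) with $q=p$ yields

$$d^2(x_{n+1},p)+\varepsilon\delta_n\le d^2(x_n,p).$$

So $\{x_n\}$ is Fejér convergent and bounded. Summing over $n$ shows that $\delta_n\to0$, so $\{y_n\}$ is bounded too.

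2) By boundedness, $\{x_n\}$ has a limit point. Let $\hat x$ be any limit point, with $x_{n_k}\to\hat x$. Since $\delta_n\to0$, both $y_{n_k}$ and $x_{n_k+1}$ tend to $\hat x$, and in particular $\hat x\in K$. For every $q\in K$, (C2) and (3.1) give

$$2\lambda f(\hat x,q)\ge\limsup_{k\to\infty}2\lambda f(y_{n_k},q)\ge\lim_{k\to\infty}\big[d^2(x_{n_k+1},q)-d^2(x_{n_k},q)\big]=0.$$

Thus $\hat x\in EP(f,K)$. By part 1, $d(x_n,\hat x)$ is nonincreasing. It tends to zero along a subsequence, so $x_n\to\hat x$. □

**Remark 3.7.** The proof uses (W1) and (W2) for only two facts:

- the Lipschitz-type inequality holds at $(x_n,y_n,x_{n+1})$;
- $x_{n+1}$ minimizes $\Phi_n$ on each geodesic segment from $x_{n+1}$ to a point of $K$.

The argument in [1] presupposes both. The first is its relation (3.11). The second follows from the optimality condition it invokes for Step 2, which supplies a subgradient $\xi$ of $\Phi_n$ at $x_{n+1}$ with $\langle\xi,\exp_{x_{n+1}}^{-1}q\rangle\ge0$ for $q\in K$. Our proof therefore applies whenever the steps of that argument are valid.

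## 4. Examples

A solution has to be assumed to exist: for $M=K=\mathbb R$ and $f(x,y)=y-x$, one gets $x_n=x_0-n\lambda$. In each example below, (C1)–(C4) hold, $\lambda$ is admissible and solutions exist, but Fejér convergence fails at the first iteration.

**Example 4.1** (*(W1) cannot be dropped*). Let $M=K=\mathbb C$ be the Euclidean plane, so that (W2) holds. Put

$$a=\frac{2+9i}{17},\qquad k(u)=\tfrac14\max\{\operatorname{Re}u-1,0\},\qquad f(x,y)=\langle ax,y-x\rangle+k(y-x).$$

Since $s-1\le s^2/4$ for real $s$, we have $0\le k(u)\le k(u)+k(-u)\le|u|^2/16$. Therefore

$$f(x,y)+f(y,x)\le\big(\tfrac1{16}-\tfrac2{17}\big)|x-y|^2\le0$$

and, as $|a|/2+1/8<2/5$,

$$f(x,z)-f(x,y)-f(y,z)\le\langle a(x-y),z-y\rangle+\tfrac1{16}|z-x|^2\le\tfrac25\big(|x-y|^2+|y-z|^2\big).$$

So $\lambda=1$ is admissible. Also $0\in EP(f,K)$, because $k\ge0$.

Take $x_0=5+3i$. Then $x_0-ax_0=6$ and $k(6-x_0)=0$, so $y_0=6$. The subgradient $v_0=ax_0+\frac14$ gives $T_0=\{m:\operatorname{Re}m\ge6\}$. Hence $|x_1|\ge6>|x_0|$.

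**Example 4.2** (*in (W2)(b), the Lipschitz-type condition on $K$ alone is not enough*). Let $M=\mathbb R^2$, $K=\mathbb R\times\{0\}$ and $f(x,y)=\langle A(x),y-x\rangle$, where $A(s,t)=(s,4s-4)$. Then (C1)–(C4) hold with $\alpha_1=\alpha_2=\frac12$, and $EP(f,K)=\{0\}$. Condition (W1) holds and all half-spaces are convex. For $\lambda=\frac12$ and $x_0=(1,0)$ we get $y_0=(\frac12,0)$, $T_0=\mathbb R^2$ and $x_1=(\frac34,1)$. Hence $|x_1|=\frac54>|x_0|$.

Half-spaces in a Hadamard manifold are known not to be convex in general; see, for instance, [7], and [6, Example 4.11] for a related use of $\mathbb H^2\times\mathbb R$. The last example shows that this affects the theorem itself, and not only its proof.

**Example 4.3** (*in (W2)(b), convexity cannot be dropped*). Let $\ell$ and $\sigma$ be unit-speed geodesic lines in the hyperbolic plane $\mathbb H^2$ that meet orthogonally at $o=\ell(0)=\sigma(0)$. Put

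$$M=\mathbb H^2\times\mathbb R,\qquad K=\{(u,t):\ t\ge\operatorname{dist}(u,\ell)\},$$

$$f\big((u,t),(u',t')\big)=\beta(t)(t'-t),\qquad \beta(t)=\max\{7,\ 11-\tfrac23t\}.$$

The set $K$ is closed and convex, since the distance to a geodesic line is a convex function. The bifunction $f$ is continuous. In its second variable it is smooth and affine along geodesics, so (W1) holds. Since $\beta>0$, it is pseudomonotone, and its solutions are the points $p_s=(\ell(s),0)$, $s\in\mathbb R$. Writing $t_x$ for the last coordinate of $x$, we have on all of $M$

$$f(x,z)-f(x,y)-f(y,z)=\big(\beta(t_x)-\beta(t_y)\big)(t_z-t_y)\le\tfrac13\big(d^2(x,y)+d^2(y,z)\big).$$

So $\lambda=1$ is admissible.

Use normal coordinates $(s,r,t)$ at $O=(o,0)$, with axes along $\ell$, $\sigma$ and $\mathbb R$, and let $H=\{r\le t\}$. By nonpositive curvature, the coordinate map $\exp_O^{-1}$ does not increase distances. It preserves them on the flat plane $\{s=0\}=\sigma\times\mathbb R$. This has two consequences:

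- $|r|\le\operatorname{dist}(u,\ell)$ at every point $(u,t)$, so $K\subseteq H$;
- each point of $\{s=0\}$ has a unique nearest point in $H$, namely its Euclidean projection in these coordinates.

Start from $x_0=(0,1,6)\in K$. Since $\beta(6)=7$, completing the square shows that $y_0$ is the point of $K$ nearest to $(0,1,-1)$. The nearest point of $H$ is $O$, which lies in $K$. Hence $y_0=O$, $v_0=(0,0,7)$ and $T_0=H$. Since $\beta(0)=11$, the next iterate is the point of $H$ nearest to $(0,1,-5)$, namely $x_1=(0,-2,-2)$.

The hyperbolic Pythagorean theorem gives $\cosh d_{\mathbb H^2}(\sigma(r),\ell(s))=\cosh r\cosh s$. Thus, for fixed $r$ and $t$, the distance from $(0,r,t)$ to $p_s$ is $s+\log\cosh r+o(1)$ as $s\to\infty$. Consequently

$$d(x_1,p_s)-d(x_0,p_s)\longrightarrow\log\frac{\cosh2}{\cosh1}>0,$$

and $\{x_n\}$ is not Fejér convergent to $EP(f,K)$.

These examples refute part 1 of the theorem when the respective provisos are removed. We do not decide whether part 2 alone remains true in those situations.

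## References

[1] M. Ali-Akbari, *A subgradient extragradient method for equilibrium problems on Hadamard manifolds*, Int. J. Nonlinear Anal. Appl. 13 (2022) 75–84.

[2] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

[3] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[4] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[5] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. 148 (2011) 318–335.

[6] P. Chaipunya, *On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers*, arXiv:2610.25080 (2026).

[7] C. Criscitiello, H. Nieuwboer and M. Walter, *Negative curvature obstructs the existence of good barriers for interior-point methods*, arXiv:2604.07319 (2026).

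[8] J. X. Cruz Neto, P. S. M. Santos and P. A. Soares Jr, *An extragradient method for equilibrium problems on Hadamard manifolds*, Optim. Lett. 10 (2016) 1327–1336.

[9] J. Fan, B. Tan and S. Li, *An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds*, arXiv:2005.10444 (2020).

[10] D. V. Hieu, *Halpern subgradient extragradient method extended to equilibrium problems*, RACSAM 111 (2017) 823–840.

[11] H. Khatibzadeh and V. Mohebbi, *Approximating solutions of equilibrium problems in Hadamard spaces*, Miskolc Math. Notes 20 (2019) 281–297.

[12] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody 12 (1976) 747–756.

[13] M. S. Louzeiro, R. Serra and S. Vieira, *Inexact proximal method on Hadamard manifolds*, arXiv:2611.26873 (2026).

[14] T. Sakai, *Riemannian Geometry*, American Mathematical Society, Providence, RI, 1996.

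[15] V. Semenov and Y. Vedel, *Convergence of adaptive methods for equilibrium problems in Hadamard spaces*, CEUR Workshop Proceedings 2845, paper 30.

[16] D. Q. Tran, L. D. Muu and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization 57 (2008) 749–776.
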